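# On the Fractionality of the Cut and Network Synthesis Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Rinaldi and Wolsey asked how large the right-hand side of a facet of the cut polyhedron of a given graph can be. We determine when it is bounded on a class of graphs closed under minors and edge subdivisions. This happens exactly when, for some $k$, the class omits four planar graphs indexed by $k$: two chains of $K_4$'s, a closed ladder and a double fan. For an arbitrary minor-closed class, the same condition is necessary and sufficient for the capacitated network synthesis problem to have vertices with bounded denominators, and for its dual, a cut packing problem, to have optimal solutions with bounded denominators.

**Keywords:** Cut polyhedron, network synthesis, cut packing, excluded minors, extended formulations, total dual integrality

## 1 Introduction

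Graphs are loopless and may have parallel edges. Polyhedra are considered only for connected graphs $G=(V,E)$ with at least two nodes. A *cut* is a set $\delta(S)$ of all edges between two nonempty *shores* $S$ and $V\setminus S$. It is a *bond* if both shores induce connected subgraphs. We write $\chi(C)$ for the incidence vector of a cut $C$. The *cut polyhedron* and its blocker, the *network synthesis polyhedron*, are

$$cut(G)=Conv\{\chi(C)\mid C\text{ a cut}\}+\mathbb R^E_+,\qquad syn(G)=\{x\in\mathbb R^E_+\mid x(C)\ge1\text{ for all cuts }C\}.$$

An inequality $ax\ge b$ with $b>0$ induces a facet of $cut(G)$ exactly when $a/b$ is a vertex of $syn(G)$. If the entries of $(a,b)$ are relatively prime integers, then $b$ is the least common denominator of that vertex. Let $b(G)$ be the largest such right-hand side. Conforti, Rinaldi and Wolsey [10] proved that $b$ is 1 or even, and closed their paper by asking for the value of $b(G)$.

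We study this question together with the capacitated version of network synthesis. For a positive integer $\lambda$ and bounds $\ell\in\mathbb Z_+^E$, $u\in(\mathbb Z_+\cup\{\infty\})^E$, let

$$P(G,\lambda,\ell,u)=\{x\in\mathbb R^E\mid x(C)\ge\lambda\text{ for all cuts }C,\ \ell\le x\le u\}.$$

Thus $P(G,1,0,\infty)=syn(G)$, and $P(G,2,0,1)$ is the usual relaxation of the 2-edge-connected spanning subgraph problem. The dual of minimizing $cx$ over $P(G,\lambda,\ell,u)$ is the cut packing problem

$$\max\Big\{\lambda\sum_C y_C+\ell\alpha-u\beta\ \Big|\ \sum_C y_C\,\chi(C)+\alpha-\beta=c,\ \ y,\alpha,\beta\ge0\Big\},\tag{1}$$

where $\beta_e$ is absent if $u_e=\infty$.

Cornuéjols, Fonlupt and Naddef [11] showed that $b(G)\le2$ for series-parallel graphs. Chen, Ding and Zang [7] showed that the system $\frac12x(C)\ge1$, $x\ge0$ is box totally dual integral for these graphs and no others; see also [3]. The closest earlier result is due to Conforti, Fiorini and Pashkovich [8]. They proved that $b(G)$ does not increase under taking connected minors, and that $b(G)\le2$ if and only if $G$ has no prism or pyramid minor. Conforti and Kaibel [9] bounded the right-hand sides for Steiner cuts in terms of the number of terminals. In the other direction, Boyd and Pulleyblank [5] and Pritchard [15] constructed vertices with linear and with exponential denominators. To our knowledge, no characterization of what makes the denominators unbounded was known.

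For $k\ge2$ we define four planar graphs, all simple and of minimum degree 3.

- $A_k$ consists of triangles $v_{i-1}v_iw_i$ for $1\le i\le k$, and a node $p$ adjacent to $v_0,w_1,\dots,w_k,v_k$.
- $B_k$ has nodes $u_i,v_i$ for $0\le i\le k$, all four edges between $\{u_{i-1},v_{i-1}\}$ and $\{u_i,v_i\}$ for $1\le i\le k$, and the edges $u_0v_0$ and $u_kv_k$.
- The *closed ladder* $L_k$ consists of two paths $s\,u_1\dots u_k\,t$ and $s\,v_1\dots v_k\,t$, the *rungs* $u_iv_i$, and the edge $st$.
- The *double fan* $D_k$ consists of a path $v_1\dots v_k$ and two adjacent nodes $p,q$, each adjacent to every $v_i$.

The first two are 2-sums of $k$ copies of $K_4$ in a row. The two gluing edges of each copy are adjacent in $A_k$ and disjoint in $B_k$. We call a vector $x$ *$1/N$-integral* if $Nx$ is integral.

**Theorem 1** *For a minor-closed class $\mathcal G$ the following are equivalent.*

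*a) For some $k$, none of $A_k,B_k,L_k,D_k$ belongs to $\mathcal G$.*

*b) There is an $N$ such that, for all $G\in\mathcal G$, all $\lambda,\ell,u$ and all integral $c$, problem (1) has a $1/N$-integral optimal solution whenever it has an optimal solution.*

*c) There is an $N$ such that, for all $G\in\mathcal G$ and all $\lambda,\ell,u$, the vertices of $P(G,\lambda,\ell,u)$ are $1/N$-integral.*

*d) There is an $N$ such that, for all $G\in\mathcal G$, the vertices of $P(G,2,0,1)$ are $1/N$-integral.*

*e) The numbers $b(G')$ are bounded as $G'$ ranges over all subdivisions of graphs in $\mathcal G$.*

In particular, if $\mathcal G$ is also closed under subdivisions, then $b$ is bounded on $\mathcal G$ if and only if a) holds.

There is a version for a single graph. Let $G^\circ$ be obtained by subdividing every edge of $G$ once. Let $\mu(G)$ be the largest $k$ such that one of $A_k,B_k,L_k,D_k$ is a minor of $G$, with $\mu(G)=1$ if there is none.

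**Theorem 2** *There is a function $f$ such that every connected graph $G$ satisfies*

$$b(G)\le f(\mu(G))\qquad\text{and}\qquad \mu(G)/2\le b(G^\circ)\le f(\mu(G)).$$

The lower bound is false for $b(G)$ itself (Remark 1). So for classes that are not closed under subdivisions we obtain only a sufficient condition for $b$ to be bounded. The function $f$ given by our proof grows very fast.

Section 2 contains the lower bounds. Section 3 describes the graphs that exclude the four minors. In Section 4 we turn this description into extended formulations whose bases have inverses with bounded denominators, and we prove the two theorems.

## 2 Facets with large right-hand side

**Lemma 1** *Let $\bar x\in P(H,2,0,1)$. Suppose that the constraints tight at $\bar x$, read as equations, force $x_e=\bar x_e$ for an edge $e$, where $\bar x_e$ has denominator $d>1$ in lowest terms. Then $P(H,2,0,1)$ has a vertex with $x_e=\bar x_e$, and $b(H^\circ)\ge d$.*

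*Proof.* For the first claim take a vertex of the smallest face containing $\bar x$.

Let $I$ be the set of edges of value 1, and obtain $H'$ by subdividing each of them once. Giving both halves the value 1 yields a point $x'\in2\,syn(H')$. Let $x''$ be a vertex of the smallest face containing $x'$.

Suppose that an edge of $I$ lies in a tight cut of $\bar x$. Its new node can be put in either shore, so the two halves have equal values in $x''$. The star of the new node is tight, so both values are 1. Hence the vector on $E(H)$ that equals 1 on $I$ and agrees with $x''$ elsewhere satisfies all the equations of $\bar x$. It follows that $x''_e=\bar x_e$ and $b(H')\ge d$. Finally, $H'$ is a minor of $H^\circ$. □

The third point below is in the spirit of the examples in [5].

**Proposition 1** *The hypothesis of Lemma 1 holds for $A_k$ and $B_k$ with $d=2^k$, for $L_k$ with $d=k+1$, and for $D_{2m}$ with $d=m+1$.*

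*Proof.* **The graph $A_k$.** Give the value 1 to $pv_0$ and to all edges $v_{i-1}v_i$ and $v_{i-1}w_i$. Put

$$\bar x(pw_i)=2^{-i},\qquad \bar x(v_iw_i)=1-2^{-i},\qquad \bar x(pv_k)=2^{-k}.$$

Let $S_i=\{v_i,\dots,v_k,w_{i+1},\dots,w_k\}$ and $R_i=x(pv_k)+\sum_{j>i}x(pw_j)$. At $\bar x$ we have $R_i=2^{-i}$.

The only cut that splits none of the $k$ triangles is $\delta(p)$, of weight 2. A cut that splits two of them has weight at least 3. A cut that splits only the $i$-th has weight 2 inside that triangle unless it contains $v_iw_i$, in which case this weight is $2-2^{-i}$. In that case the shore avoiding $p$ contains $w_i$ or $S_i$, and the edges at $p$ supply the missing $2^{-i}$. So $\bar x$ is feasible.

The tight cuts $\delta(w_i)$ and $\delta(S_i)$ force $x(pw_i)=R_i$, that is, $R_{i-1}=2R_i$. The cut $\delta(p)$ forces $R_0=1$. Hence $x(pv_k)=2^{-k}$ is forced.

**The graph $B_k$.** Let $z_0=0$ and $z_{i+1}=(1-z_i)/2$, so that $z_i$ has denominator $2^i$. Give the value 1 to $u_0v_0$, $v_{i-1}u_i$ and $v_{i-1}v_i$. Give the value $z_i$ to $u_{i-1}u_i$ and $u_{i-1}v_i$, and the value $1-z_k$ to $u_kv_k$.

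A cut that splits no pair $\{u_i,v_i\}$ contains all four edges between two consecutive pairs. A cut that splits the $i$-th pair has weight at least $1+z_i$ on the edges to the preceding pair, and at least $1-z_i$ on the edges to the following pair. For $i=0$ and $i=k$ the edge $u_iv_i$ replaces the missing side. So $\bar x$ is feasible.

The tight cuts with shores $\{u_i\}$ and $\{u_i\}\cup\{u_j,v_j\mid j<i\}$ force $x(u_{i-1}u_i)=x(u_{i-1}v_i)$. The cuts $\delta(u_0),\dots,\delta(u_{k-1})$ then force these values to be $z_1,\dots,z_k$.

**The graph $L_k$.** Put $u_0=v_0=s$, $u_{k+1}=v_{k+1}=t$ and $\varepsilon=1/(k+1)$. For $0\le i\le k$ name the edges $u_iu_{i+1}$ and $v_iv_{i+1}$ as $e_i$ and $f_i$, in this order for even $i$ and in the opposite order for odd $i$. Give the rungs the value 1 and put

$$\bar x(e_i)=(i+1)\varepsilon,\qquad \bar x(f_i)=1-i\varepsilon,\qquad \bar x(st)=1-\varepsilon.$$

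Given a cut with at most one rung, contract the rungs outside it. If it contains no rung, it becomes a cut of a cycle with one link of weight $1-\varepsilon$ and all others of weight $1+\varepsilon$. If it contains the rung $u_iv_i$, consider the two common neighbors of $u_i$ and $v_i$ after the contraction. If they lie in the same shore, the cut contains both path edges at $u_i$ or both at $v_i$, of total weight at least 1. Otherwise it contains a path edge at $u_i$, of weight at least $\varepsilon$, and a link of the route through $st$ between the two neighbors, of weight at least $1-\varepsilon$. So $\bar x$ is feasible.

The cuts $\{e_i,f_i,st\}$ and $\{e_{i-1},f_i,u_iv_i\}$ are tight. With $x(f_0)=1$ they force $x(e_i)=(i+1)(1-x(st))$. Now $x(e_k)=1$ forces $x(e_0)=\varepsilon$.

**The graph $D_{2m}$.** Let $p_j=p$ for odd $j$ and $p_j=q$ for even $j$, and let $\varepsilon=1/(m+1)$. Give the value 1 to the spanning tree formed by $pq$ and the edges $p_jv_{2j-1}$, $p_jv_{2j}$ for $1\le j\le m$. Along the trail $p_0,v_1,\dots,v_{2m},p_{m+1}$ put the values $\varepsilon,1-\varepsilon,\dots,1-\varepsilon,\varepsilon$. All other edges get 0.

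The cuts with only one tree edge are the stars $\delta(v_i)$ and the fundamental cut of $pq$. The latter contains the $m+1$ edges in odd positions of the trail. All these cuts are tight, so $\bar x$ is feasible. The stars force the $m+1$ edges to have equal values, and the last cut forces this value to be $\varepsilon$. □

## 3 Some structural properties

By Tutte's decomposition [17], each block of a graph is a 2-sum of *pieces* arranged in a tree. A piece is a cycle, a *dipole* (two nodes joined by one or more edges), or a simple 3-connected graph. Adjacent pieces are glued along a *marker* edge, which is then deleted. The 2-sum of the pieces of any subtree is a minor of the graph.

Let $H$ be simple and 3-connected. A node of degree 3 is a *rim node* if one of its neighbors, its *hub* $p$, has degree at least 4, and the other two have degree 3 and are adjacent to $p$. If $H$ is a wheel, we exempt two adjacent nodes of its cycle from being rim nodes. All nodes other than rim nodes are *core nodes*.

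Adjacent rim nodes have the same hub. A cycle of nodes of degree 3 with a common neighbor off the cycle occurs only in a wheel. Hence each component of the subgraph induced by the rim nodes is a path $v_1\dots v_{m-1}$, which extends to a path $v_0\dots v_m$ between distinct core nodes adjacent to the hub $p$. We call this configuration a *fan* with *corners* $p,v_0,v_m$. Its edges are those incident with $v_1,\dots,v_{m-1}$.

The *core* of $H$ is obtained by deleting the rim nodes and joining $v_0$ to $v_m$ for every fan. It is connected, and the corners of each fan are pairwise adjacent in it.

We say that $G$ has *depth at most $h$* if

- no path in the tree of a block contains more than $h$ 3-connected pieces, and
- no core of a 3-connected piece contains a path with more than $h$ nodes.

**Theorem 3** *For every $k$ there is an $h$ such that every graph with none of $A_k,B_k,L_k,D_k$ as a minor has depth at most $h$.*

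This follows from Lemmas 2 and 4 below. Chains of $K_4$'s, the shrinking of fans, and a statement close to Lemma 3 appear in the work of Fiorini, Huynh, Joret and Muller [13] on metric embeddings.

**Lemma 2** *If a path in the tree of a block of $G$ contains $3k$ 3-connected pieces, then $G$ has an $A_k$ or $B_k$ minor.*

*Proof.* Let $H_1,\dots,H_n$ be the pieces on the path, and let $e_i$ be the marker of $H_i$ and $H_{i+1}$. Choose edges $e_0\ne e_1$ in $H_1$ and $e_n\ne e_{n-1}$ in $H_n$. Take a cycle $C_i$ of $H_i$ through $e_{i-1}$ and $e_i$. The arcs of these cycles combine into two disjoint paths, the *rails*, and every $e_i$ has one end on each rail.

Suppose that $H_i$ is 3-connected. Then $H_i\setminus\{e_{i-1},e_i\}$ contains a path $R$ joining the two arcs of $C_i$ and otherwise disjoint from $C_i$. The graph $C_i\cup R$ consists of three paths between the ends of $R$, at least two of which have inner nodes. Deleting these ends does not disconnect $H_i$, so a further path joins inner nodes of two of the three. We obtain a subdivision of $K_4$ that contains $C_i$ and has $e_{i-1}$ and $e_i$ on different branches. Contract it to $K_4$, keeping these two edges. They are then disjoint, or meet on the first rail, or meet on the second rail.

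Keep $k$ pieces of the same type, and reduce every other $H_i$ along $C_i$ to the two parallel edges $e_{i-1},e_i$. The resulting 2-sum is $B_k$ for the first type and $A_k$ for the other two. □

A *ladder* with $n$ rungs is the $2\times n$ grid.

**Lemma 3** *Let $r=(k+1)^2+1$. A 3-connected graph that has a ladder with $3rk+2$ rungs as a minor has an $L_k$ minor.*

*Proof.* A ladder has maximum degree 3, so the graph contains a subdivision of it. Pick nodes $s$ and $t$ on the first and last rungs, and three internally disjoint $s$–$t$ paths $P_1,P_2,P_3$. Group the other rungs consecutively into $3r$ disjoint subdivided ladders with $k$ rungs each.

If some $P_i$ misses one of these small ladders, then it joins the two parts of the large ladder on either side of it. Contracting these parts gives $L_k$.

Otherwise each small ladder contains a path that joins two of $P_1,P_2,P_3$ and has no inner node on any of them. We may assume that $r$ of these paths join $P_1$ to $P_2$. By the Erdős–Szekeres theorem, $k+2$ of them occur in the same order or in opposite orders along $P_1$ and $P_2$. They are the rungs of a subdivided ladder. Its first and last rungs are joined, outside it, by $P_3$ and the two end portions of $P_1$. Contracting these two rungs gives $L_k$. □

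We use the following result of Huynh, Joret, Micek, Seweryn and Wollan.

**Theorem 4 ([14])** *For every $n$ there is a $g$ such that, if a graph has no ladder with $n$ rungs as a minor, then its nodes can be colored with $g$ colors so that in every 2-connected subgraph some color appears exactly once.*

**Lemma 4** *For every $k$ there is an $h$ such that, if a simple 3-connected graph $H$ has no $A_k$, $L_k$ or $D_k$ minor, then no path in its core has more than $h$ nodes.*

*Proof.* The core of a wheel has at most four nodes, so assume that $H$ is not a wheel. A path of the core extends through the fans to a path of $H$. It therefore suffices to bound the number of core nodes on a path of $H$. Fix a coloring with $g=g(k)$ colors, as given by Lemma 3 and Theorem 4.

Let $Z$ be a node set and $Q$ a path of $H-Z$. A *segment* of $Q$ is a maximal subpath whose edges lie in one block of $H-Z$. It is *marked* if it contains a core node. Put $m=(7k+14)(kg^2+1)+2$.

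*Claim. If $|Z|\le g$, then $Q$ has fewer than $m$ marked segments.*

Suppose not. Let $Q_0,\dots,Q_{n+1}$ be the segments in order, let $X_i$ be the block containing $Q_i$, and let $c_i$ be the common node of $Q_i$ and $Q_{i+1}$. In $H-Z$, the node $c_i$ separates the earlier part of $Q$ from the later part. Let $U_i$ be the node set of the component of $H-Z-c_i$ containing the later part. Then $U_0\supset\dots\supset U_n$. For $1\le i\le n$ the set $W_i=U_{i-1}\setminus U_i$ is connected and contains $X_i-c_{i-1}$. Moreover,

$$\text{all neighbors of }W_i\setminus\{c_i\}\text{ lie in }W_i\cup\{c_{i-1}\}\cup Z.\tag{2}$$

Split $\{1,\dots,n\}$ into $kg^2+1$ intervals $J$, each with at least $7k+14$ marked segments. The sets $W_J=\bigcup_{i\in J}W_i$ are connected, and consecutive ones are adjacent. If each had two neighbors in $Z$, then $k+1$ of them would be adjacent to the same two nodes $p,q$. The first $k$ would give the path of a $D_k$ minor, and the last would give its edge $pq$.

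So fix an interval $J$ such that $W_J$ has at most one neighbor in $Z$. It has exactly one, say $p$. Indeed, if $J=\{i,\dots,j\}$ and there were none, then $\{c_{i-1},c_j\}$ would separate $c_i$ from the first node of $Q$.

Call $i\in J$ *thin* if $X_i$ is a single edge, and *thick* otherwise. If $i$ is thick, take a cycle of $X_i$ through $c_{i-1}$ and $c_i$. Take also a shortest path in $H-\{c_{i-1},c_i\}$ from the rest of this cycle to $p$. By (2), it stays in $W_i$ until it reaches $p$. The cycle and the path contract to a triangle $c_{i-1}c_iw$ with an edge $wp$. If there were $k+2$ thick indices, we would get a chain of $k+2$ such triangles, and contracting the first and the last would give $A_k$. Hence at most $k+1$ indices are thick.

If $i$ is thin, then $c_{i-1}c_i$ is a bridge of $H-Z$, so $c_i$ is the only neighbor of $c_{i-1}$ in $U_{i-1}$. By (2) and 3-connectivity, $W_i=\{c_i\}$. So if $i$ and $i+1$ are both thin, the neighbors of $c_i$ are exactly $c_{i-1},c_{i+1},p$. If $i-3,\dots,i+3$ are all thin indices of $J$, then $c_{i-1}$ and $c_i$ are rim nodes and $Q_i$ is not marked. Thus $J$ has at most $7(k+1)+6$ marked segments. This contradiction proves the claim.

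We finish as in [14, Lemma 15]. Suppose that a path $Q$ has at least $(3m)^{g+1}$ core nodes, and start with $Z=\emptyset$. While $|Z|\le g$, we maintain that $Q$ is a path of $H-Z$ with at least $(3m)^{g+1-|Z|}$ core nodes. By the claim, some segment has at least $3(3m)^{g-|Z|}\ge3$ of them, so its block $X$ is 2-connected. Add to $Z$ a node $z$ whose color is unique in $X$. Replace $Q$ by a subpath of that segment which avoids $z$ and keeps at least a third of its core nodes.

The block selected in the next round shares an edge with $X$, so it lies in $X-z$ and uses fewer colors. We obtain $g+1$ blocks with strictly decreasing numbers of colors, which is impossible. □

## 4 Extended formulations

### 4.1 Tame formulations

Two cuts *cross* if each shore of one meets each shore of the other. A family of cuts is *cross-free* if no two of its members cross. We shall build one formulation for each cross-free family of bonds.

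Let $M$ be an integer matrix whose columns are indexed by $E$ and by a set of *auxiliary* elements. Let $\gamma$ assign an integer *value* to each row. A vector $w\ge0$ indexed by the rows is *balanced* if $wM$ vanishes on the auxiliary columns. Its *load* is the restriction of $wM$ to $E$, and its *value* is $w\gamma$. We call $(M,\gamma)$ a *formulation* for a family $\mathcal L$ of cuts if:

- **(F1)** for every $C\in\mathcal L$, some balanced vector has load $\chi(C)$ and value 1;
- **(F2)** for every balanced integer vector $w$, there is a list of at least $w\gamma$ cuts of $G$, repetitions allowed, whose incidence vectors sum to at most the load of $w$.

So the projection of $\{\xi\mid M\xi\ge\gamma\}$ to $\mathbb R^E$ contains $syn(G)$ and satisfies the cut inequalities of $\mathcal L$.

We call $M$ *$N$-tame* if $\xi$ is $1/N$-integral whenever it is the unique solution of a system of equations, each of which sets a coordinate of $M\xi$ to an even integer or a coordinate of $\xi$ to an integer. This is a variant of the $k$-regular matrices of Appa and Kotnyek [1]. The parity condition prevents factors of 2 from accumulating along 2-sums of cycles. A graph is *$N$-tame* if each of its cross-free families of bonds has a formulation with an $N$-tame matrix.

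**Proposition 2** *If $G$ is $N$-tame, $c$ is integral, and (1) has an optimal solution, then (1) has a $1/(2N)$-integral optimal solution.*

*Proof.* Choose an optimal solution that minimizes $\sum y_{\delta(S)}|S|\,|V\setminus S|$, and let $\mathcal L$ be the support of $y$. A cut that is not a bond is a disjoint union of two cuts, so by optimality $\mathcal L$ consists of bonds. If $\delta(S)$ and $\delta(T)$ in $\mathcal L$ crossed, we could move weight from them to $\delta(S\cap T)$ and $\delta(S\cup T)$ and add the resulting slack to $\alpha$. Since $\ell\ge0$, this would preserve optimality, and it would decrease the chosen sum. So $\mathcal L$ is cross-free.

Take an $N$-tame formulation for $\mathcal L$ and consider

$$\max\{\lambda\, w\gamma+\ell\alpha-u\beta\mid wM+(\alpha-\beta,0)=(c,0),\ \ w,\alpha,\beta\ge0\}.\tag{3}$$

By (F1), its optimum is at least that of (1). Conversely, take a $1/d$-integral solution of (3), for any $d$. Applying (F2) to $dw$ and adding the slack to $\alpha$ gives a $1/d$-integral solution of (1) whose objective value is no smaller. So the optima agree, and it suffices to show that a basic optimal solution of (3) is $1/(2N)$-integral.

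The rows of $M$ and the unit vectors used by such a solution are linearly independent. Complete them with unit vectors to a nonsingular matrix $R$. By tameness, $2NR^{-1}$ is integral. Up to sign, the nonzero entries of the solution are entries of $(c,0)R^{-1}$. □

### 4.2 Formulations for 2-sums

**Proposition 3** *Suppose that every 3-connected piece of $G$ is $N$-tame, and that no path in the tree of a block contains more than $h$ such pieces. Then $G$ is $N^h$-tame.*

*Proof.* Every bond of $G$ is a bond of one block, and every cut of a block is a cut of $G$. Taking direct sums of matrices, we may assume that $G$ is a block.

Cycles and dipoles are 1-tame: use the incidence vectors of the given bonds as rows, each of value 1. For a dipole this is clear. For a cycle each row has two ones. In a system with a unique solution, every variable is then linked by equations to a variable with a prescribed integer value, or to an odd cycle of equations. The right-hand sides are even, so the variable is an integer in either case.

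Let $\mathcal L$ be a cross-free family of bonds of $G$. For each piece $H_t$, restrict to $H_t$ the shores of those members that split its node set. A path that leaves $H_t$ and returns does so through the ends of a marker. Hence we obtain a cross-free family of bonds of $H_t$. Take a formulation for it, $N$-tame or 1-tame according to the type of the piece.

Form the direct sum of these matrices and declare both copies of every marker auxiliary. For every marker add a *link row* of value $-1$, with entries $-1$ at its two copies and 0 elsewhere.

*(F1).* If a bond does not separate the ends of a marker, the shore that avoids them lies on one side of that marker. So the pieces split by the bond form a subtree, whose edges are exactly the markers that it separates. Add the vectors given by (F1) in these pieces and the link rows of the subtree. The load is the bond. The value is 1, since a tree has one more node than it has edges.

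*(F2).* A balanced integer vector gives a list of cuts in each piece. We glue the lists along one marker $e$ at a time. Let $z$ be the weight of its link row. The two lists have $n_1\le z$ and $n_2\le z$ cuts containing $e$. Join $\min(n_1,n_2)$ pairs of these into cuts of the 2-sum, and discard the unpaired ones. The cuts that avoid $e$ are already cuts of the 2-sum. The number of cuts falls by $\max(n_1,n_2)\le z$, as the value of the link row allows.

*Tameness.* Let $\xi$ be the unique solution of a system as in the definition, and select a square nonsingular subsystem. Each link row is minus the sum of two unit vectors. The determinant is linear in each row, so we can replace every selected link row by one of its two unit vectors and keep the matrix nonsingular. Direct the corresponding tree edge towards the piece whose unit vector is kept.

The new matrix is block diagonal. So the restriction $\xi^t$ of $\xi$ to the columns of $H_t$ is determined by the equations belonging to $H_t$ and by its values on the incoming markers. Each such value is an integer minus a coordinate of $\xi^{t'}$, where $t'$ is the tail of the incoming edge.

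Let $r(t)$ be the largest number of 3-connected pieces on a directed path ending at $t$. Multiplying the equations for $\xi^t$ by a common denominator of the incoming values gives a system to which the tameness of $H_t$ applies. By induction along the directed edges, $N^{r(t)}\xi^t$ is integral. Since $r(t)\le h$, the result follows. □

### 4.3 Formulations for 3-connected graphs

**Proposition 4** *For every $h$ there is an $N$ such that a simple 3-connected graph $H$ is $N$-tame whenever its core has no path with more than $h$ nodes.*

*Proof.* Let $\mathcal L$ be a cross-free family of bonds of $H$. We write rows as formal sums of columns. There are three kinds of rows.

*Tree rows.* Take a depth-first search tree of the core, with root $r$. Let $\Pi(v)$ be the node set of the tree path from $r$ to $v$, so that $|\Pi(v)|\le h$. Of two adjacent nodes of the core, one is an ancestor of the other. Assign each edge of $H$ between core nodes to its lower end, and each fan to its lowest corner.

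For a fan $F$ with corners $p,v_0,v_m$ and a node set $\pi$, let $\sigma_F(\pi)$ be the set of $i\in\{0,m\}$ such that $\pi$ separates $v_i$ from $p$. For each core node $v$ and each nonempty $\pi\subseteq\Pi(v)\setminus\{r\}$, we introduce the row

$$\rho(v,\pi)=\sum_e e+\sum_F[F,\sigma_F(\pi)]+\sum_{v'}[v',\pi]-[v,\pi\setminus\{v\}].$$

Here $e$ ranges over the edges assigned to $v$ that have exactly one end in $\pi$, $F$ over the fans assigned to $v$ with $\sigma_F(\pi)\ne\emptyset$, and $v'$ over the children of $v$. Bracketed symbols are auxiliary columns. If $\pi=\{v\}$, the last term is omitted and the row has value 1. Otherwise it has value 0.

Call a set $S$ of core nodes *rooted* if $r\notin S$ and some $v\in S$ is an ancestor of all other members. Let $\rho(S)$ be the sum of the rows $\rho(v',S\cap\Pi(v'))$ over the nodes $v'$ of the subtree of $v$. It has value 1. It consists of the edges of $H$ between core nodes that $S$ separates, and one column $[F,\sigma_F(S)]$ for every fan with $\sigma_F(S)\neq\emptyset$.

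Conversely, a multiset of tree rows in which all columns $[v,\pi]$ cancel splits into such sums. To see this, pair each positive occurrence of such a column with a negative one. The rows then form trees, each starting at a row $\rho(v,\{v\})$ and having one row for every node of the subtree of $v$.

*Fan rows.* Fix a fan $F$. Write $e_i=v_{i-1}v_i$ for $1\le i\le m$ and $s_i=pv_i$ for $1\le i<m$, and put $s_0=0$. With new auxiliary columns $a_0,\dots,a_m$, define for $1\le i\le m$

$$\mathrm{open}_i=e_i-a_i,\qquad \mathrm{pass}_i=a_{i-1}+s_{i-1}-a_i,\qquad \mathrm{close}_i=a_{i-1}+s_{i-1}+e_i.$$

The rows $\mathrm{close}_i$ have value 1 and the others have value 0. With a proper subpath $v_i\dots v_{i'}$ of $v_0\dots v_m$ we associate the sum

$$\mathrm{open}_i+\mathrm{pass}_{i+1}+\dots+\mathrm{pass}_{i'}+\mathrm{close}_{i'+1},\tag{4}$$

omitting the open row if $i=0$ and the close row if $i'=m$. This sum consists of the edges of $F$ that leave the subpath, plus $a_0$ if $i=0$, minus $a_m$ if $i'=m$.

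One of these rows is now removed. For each bond in $\mathcal L$ take the shore avoiding $p$, and call its maximal subpaths of $v_0\dots v_m$ its *runs*. Since $\mathcal L$ is cross-free, any two of these shores are nested or disjoint. Hence so are any two runs. Let $v_0\dots v_{j-1}$ be the longest run that contains $v_0$ and is a proper subpath, with $j=1$ if there is none. No proper run contains both $v_{j-1}$ and $v_j$. We delete the row $\mathrm{pass}_j$. The sum (4) remains available for every proper run.

*Port rows.* For each fan $F$ we add the four rows

$$-[F,\{0\}]-a_0,\qquad -[F,\{m\}]+a_m,$$
$$-[F,\{0,m\}]-a_0+a_m,\qquad -[F,\{0,m\}]+s_1+\dots+s_{m-1}.$$

The two rows containing $a_0$ have value $-1$ and the others have value 0. This completes the definition of $(M,\gamma)$.

*(F1).* Let $C\in\mathcal L$. If a shore of $C$ has no core node, then it is a run in a fan and contains no corner, and we use (4).

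Otherwise, let $S$ be the set of core nodes in the shore avoiding $r$. It is connected in the core, and hence rooted. Start with $\rho(S)$ and consider a fan $F$. The shore avoiding its hub is connected and contains a core node, so every run of $C$ in $F$ contains $v_0$ or $v_m$. If there is no run, add nothing. If the whole path is a run, add the fourth port row. In the remaining cases, add the sums (4) of the one or two runs and the matching row among the first three port rows. The result is balanced, with load $\chi(C)$ and value 1.

*(F2).* View a balanced integer vector $w$ as a multiset of rows. Its tree rows split into sums $\rho(S_1),\dots,\rho(S_n)$. In each fan the columns $a_1,\dots,a_{m-1}$ cancel, so the fan rows split into chains. No chain leads from $a_0$ to $a_m$, because $\mathrm{pass}_j$ is missing. So every chain is a sum (4).

Balance at the columns $[F,\sigma]$ matches the port rows of $F$ with the sets $S_i$ that split its corners. Balance at $a_0$ and $a_m$ then assigns each subpath containing $v_0$ or $v_m$ to one of these sets.

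Extend the bipartition of the core given by $S_i$ to the rim nodes of each fan. Put the nodes of the assigned subpaths on the side opposite to the hub, and the others on the side of the hub. If $S_i$ is matched with the fourth port row, put all rim nodes of the fan opposite to the hub. This gives $n$ cuts of $H$. The $n'$ subpaths without corners are shores of $n'$ further cuts.

These cuts sum to at most the load of $w$. The value of a subpath containing $v_0$ cancels against that of its port row, so $w\gamma=n+n'$.

*Tameness.* A *circuit* of a matrix is a nonzero kernel vector of minimal support, scaled to have relatively prime integer entries. It suffices to bound the entries of the circuits of $[M,-I]$ by some $\kappa=\kappa(h)$. To see this, note that the kernel consists of the vectors $(\xi,M\xi)$. Take a minimal set of coordinates that determines a kernel vector. The kernel vector that is 1 on one of them and 0 on the others is a circuit divided by one of its entries. So any kernel vector that is integral on these coordinates is $1/\kappa!$-integral, and $M$ is $\kappa!$-tame.

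Let $Y$ consist of all columns of $[M,-I]$ except, in each fan, the columns $e_i$, the columns $a_1,\dots,a_{m-1}$, and the slack columns of the fan rows. Define the norm

$$\|g\|=\max\Big\{\max_j|g_j|,\ \sum_{j\in Y}|g_j|\Big\}.$$

Tree rows and port rows have entries $0,\pm1$ and support in $Y$. So $|\rho g|\le\|g\|$ for each such row $\rho$. We bound the circuits of row submatrices of $[M,-I]$ in three steps. Steps 2 and 3 follow the usual argument for matrices of bounded treedepth; compare [6].

1. *The fan rows of one fan have circuits of norm at most 4.* Zero columns give unit circuits, so we ignore them. We use the name of a column for the corresponding entry. The kernel is parametrized by the numbers $e_i$, $a_i$ and $d_i=a_{i-1}+s_{i-1}$ for $1\le i\le m$. The other coordinates are $a_0=d_1$, $s_i=d_{i+1}-a_i$, and slacks of the forms $e_i-a_i$, $d_i-a_i$, $d_i+e_i$.

   A circuit spans the solution space of the equations saying that its zero coordinates vanish. Each of them sets a parameter to zero or equates two parameters up to sign. So the nonzero parameters are all linked by these equations, and we may scale them to $\pm1$. All coordinates are then integers of absolute value at most 2.

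   Only the equations $s_i=0$ link different indices. So the indices with a nonzero parameter form an interval, and $s_i$ can be nonzero only at the two boundaries of this interval, where it is $0$ or $\pm1$. Together with $|a_0|,|a_m|\le1$ this gives the bound.

2. *Adding one tree row or port row $\rho$ raises a bound $\kappa$ on the norms to at most $2\kappa^2$.* Let $g$ be a circuit of the new matrix. The old kernel vectors supported within the support of $g$ form a space of dimension at most 2, and this space is spanned by old circuits. So either $g$ is an old circuit, or it is proportional to the nonzero integer vector $(\rho g'')g'-(\rho g')g''$ for two old circuits $g',g''$.

3. *Induction on the search tree.* Associate with $v$ the tree rows of its subtree and all rows of the fans assigned to that subtree. Remove the at most $2^h$ rows $\rho(v,\pi)$. What remains splits into groups with disjoint column supports, one for each child of $v$ and one for each fan assigned to $v$. A circuit of such a matrix is a circuit of one group.

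Starting from 4 and applying $\kappa\mapsto2\kappa^2$ at most $4+h2^h$ times therefore gives the required bound. □

### 4.4 Proofs of the main theorems

*Proof of Theorem 1.* Theorem 3 and Propositions 4, 3 and 2 show that a) implies b).

If b) holds, then for integral $c$ every finite optimum over $P(G,\lambda,\ell,u)$ is a multiple of $1/N$. A rational polyhedron whose finite optima are integers for all integral objectives has integral vertices [12]. Applying this to $N\cdot P(G,\lambda,\ell,u)$ gives c). Clearly c) implies d).

The four graphs are simple with minimum degree 3. So the class of all graphs that exclude them as minors is closed under subdivisions. Applying c) to this class, with $\lambda=1$, $\ell=0$ and $u=\infty$, shows that a) implies e).

If a) fails, then for every $k$ the class contains one of $A_k$, $B_k$, $L_k$, $D_{2\lfloor k/2\rfloor}$. By Lemma 1 and Proposition 1, both d) and e) fail. □

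*Proof of Theorem 2.* For the upper bounds, apply e) to the class of graphs that exclude the four minors of index $\mu(G)+1$. If $H$ is a minor of $G$, then $H^\circ$ is a minor of $G^\circ$. So the lower bound follows from Lemma 1, Proposition 1 and the monotonicity of $b$. □

The algorithmic question that motivated [10] also has an answer on these classes.

**Corollary 1** *Fix $k$. On graphs with none of $A_k,B_k,L_k,D_k$ as a minor, optimization over $syn(G)$ and separation for $cut(G)$ can be done with a linear number of arithmetic operations.*

*Proof.* The two problems are equivalent by blocking duality. The vertices of $syn(G)$ lie in $[0,1]^E$, so by c) they have the form $\frac1N\sum_{i=1}^N\chi(F_i)$ with $F_i\subseteq E$. For fixed $N$, feasibility of such a vector is a monadic second-order property of $F_1,\dots,F_N$. Graphs excluding a planar minor have bounded treewidth [16]. On such graphs a linear objective can be optimized over any such property in linear time [2, 4]. □

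**Remark 1** The subdivision in Theorems 1 and 2 cannot be dropped. All pieces of $A_k$ and $B_k$ are copies of $K_4$, so these graphs have no prism minor. The pyramid is $K_4$ with the three edges at one node subdivided. As a minor it would occur as a subdivision with its four branch nodes in one piece, and that piece would need three markers. Hence $b(A_k),b(B_k)\le2$ by [8], whereas $b(A_k^\circ),b(B_k^\circ)\ge2^k$.

This leaves the following question.

> *Which are the minimal minor-closed classes, not necessarily closed under subdivisions, on which $b(G)$ is unbounded?*

By Theorem 1, each of them contains infinitely many members of one of the four families.
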